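\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bx}{\bar{x}}
\newcommand{\by}{\bar{y}}
\newcommand{\td}{\operatorname{trdeg}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\newline}

\title{When Does a Modern Hopfield Network\\ Have an Effective Temperature?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Modern Hopfield Network with equidistant patterns, the inverse temperature $\beta$ and the pattern geometry act through a single effective inverse temperature. Koulischer et al.\ asked how this extends to free patterns. We answer the exact version of this question. Call $b(\beta)$ an effective inverse temperature if, on some interval, it matches the Kullback--Leibler order parameter of a non-uniform branch of fixed points of one network with that of another network. For all finite pattern sets, we prove that an elementary function $b$ with this property is a rescaling $c\beta$. It exists precisely when the two Gram matrices agree up to a scale and a shift, after equivalent patterns are merged. Implicit formulas do not help until they are as large as the network. For almost every set of $N\ge3$ unit patterns in dimension at least two, an effective inverse temperature onto the equidistant model exists, but every exponential-polynomial formula for it must solve for $N-1$ exponentials simultaneously, and this bound is attained. If $b$ also has to match one other R\'enyi divergence, no assumption on its formula is needed: it is again a rescaling unless the merged patterns are collinear, a case that we classify. The proofs rest on Ax's theorem on exponentials of functions.
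\end{abstract}

\section{Introduction}
Dense associative memories \cite{KH,Dem} raise the capacity of the Hopfield network \cite{Hop} by sharpening its interactions. Their continuous exponential version, the Modern Hopfield Network (MHN), has the attention mechanism as its update rule \cite{Ram}. Its behaviour is controlled by an inverse temperature $\beta$. Small values give one attractor that averages the stored patterns, and large values give attractors that resolve them \cite{Ram,LM}. Since the useful range of $\beta$ depends on the data, one would like a rule that converts the temperature of one network into the equivalent temperature of another.

Koulischer et al.\ \cite{Kou} found such a rule for patterns of equal norm $\|x\|$ at a common angle $\theta$. The attention weights then follow the iterated softmax \cite{Tino} with parameter
\begin{equation}\label{eq:beff}
\beta_{\rm eff}=\beta\|x\|^2(1-\cos\theta).
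\end{equation}
They tracked the phase transition through the Kullback--Leibler divergence of these weights from the uniform distribution. They saw a similar transition for MNIST patterns, and left open how an effective inverse temperature could be introduced for such free patterns. Later work gives stability and bifurcation criteria for general patterns \cite{SC} and uses the attention entropy to select $\beta$ \cite{AV}. To our knowledge, it has remained unknown whether \eqref{eq:beff} has an exact counterpart in general.

The question needs care, because any two monotone curves with a common range can be matched by some change of variable. A useful effective temperature must be simpler than the network it describes, or must predict something besides the curve used to define it. We show that, under precise versions of either requirement, the mechanism behind \eqref{eq:beff} is the only one, apart from a one-dimensional exception (Theorem~\ref{thm:main}). The theorem makes no genericity assumption. The two networks may differ in size and dimension, and their order parameters need only agree on an arbitrarily short interval. For typical free patterns we then find the exact size of the smallest system of equations that yields an effective temperature (Theorem~\ref{thm:free}).

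Our tool is Ax's theorem \cite{Ax}. Wang \cite{Wang}, followed by Okuno \cite{Oku}, used it to show that a Gaussian mixture has finitely many critical points. We borrow their observation that a critical point is a rational function of its own exponentials, and apply it to two networks linked by an unknown change of temperature. The induction along a formula follows the Liouville tradition \cite{Ros}, and the comparison of transcendence degree with rational dimension is standard for exponential fields \cite{Kir}. Recovering data from their behaviour across scales also recalls the fingerprint theorems of \cite{YP}, in which the scale parameter is known.

\section{Theoretical considerations on effective temperatures in MHNs}

\head{Modern Hopfield Networks}
A \emph{network} $X$ consists of patterns $x_1,\dots,x_N\in\R^d$ and weights $w_i>0$ with sum one. The usual MHN has $w_i=1/N$; other weights arise when patterns are merged. The energy is
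\[
E(\xi)=-\frac1\beta\log\sum_i w_ie^{\beta x_i\cdot\xi}+\frac12\|\xi\|^2 ,
\]
and its critical points are the \emph{fixed points}
\begin{equation}\label{eq:fp}
\xi=\sum_ip_ix_i,\qquad p_i=\frac{w_ie^{\beta x_i\cdot\xi}}{\sum_kw_ke^{\beta x_k\cdot\xi}} .
\end{equation}
The order parameter of \cite{Kou}, and its R\'enyi analogues for $\alpha\in(0,\infty)\setminus\{1\}$, are
\[
D=\sum_ip_i\log\frac{p_i}{w_i},\qquad
D_\alpha=\frac1{\alpha-1}\log\sum_iw_i\Big(\frac{p_i}{w_i}\Big)^\alpha,\qquad
D_\infty=\max_i\log\frac{p_i}{w_i}.
\]
For equal weights, $D_2$ measures the participation ratio and $D_\infty$ the largest attention weight. A \emph{branch} is a real-analytic family $\xi(\beta)$ of fixed points on an open interval $I\subset(0,\infty)$. Every nondegenerate fixed point, stable or not, lies on a branch. A branch is \emph{nontrivial} if $D\not\equiv0$.

\head{Merging equivalent patterns}
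Given a partition of the indices, let $W_C=\sum_{i\in C}w_i$ and $\bx_C=W_C^{-1}\sum_{i\in C}w_ix_i$ for each part $C$. The network with patterns $\bx_C$ and weights $W_C$ is the \emph{quotient}. As in graph theory \cite{GR}, the partition is \emph{equitable} if each product $x_i\cdot\bx_C$ depends on $i$ only through the part containing $i$.

The \emph{cells} of a branch are the classes of indices whose scores $x_i\cdot\xi(\beta)$ agree for all $\beta$. They always form an equitable partition (Lemma~\ref{lem:branch}), and we call the quotient the \emph{reduction} of the branch. A branch is nontrivial exactly when it has at least two cells.

Two networks are \emph{similar with ratio $c>0$} if, after relabelling, they have the same weights and their Gram matrices satisfy
\begin{equation}\label{eq:sim}
G=cH+a\mathbf 1\mathbf 1^T\qquad\text{for some }a\in\R .
\end{equation}
Formula \eqref{eq:beff} expresses that equidistant patterns are similar to orthonormal ones.

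\head{Effective inverse temperature}
Let $Y$ be a second network, with patterns $y_j$ and weights $w_j'$. A \emph{collapse} of a branch $\xi$ of $X$ onto $Y$ is a pair of real-analytic functions $b(\beta)>0$ and $\eta(\beta)$ on $I$ such that $\eta(\beta)$ is a fixed point of $Y$ at inverse temperature $b(\beta)$ and
\[
D^X(\xi(\beta))=D^Y(\eta(\beta))\qquad(\beta\in I).
\]
We call $b$ an \emph{effective inverse temperature}. The collapse \emph{preserves} $D_\alpha$ if the same identity holds for $D_\alpha$. The cells and the reduction of $\eta$ are defined from the scores $y_j\cdot\eta$ as before.

\head{Formulas and their width}
Let $\mathcal M$ be the field of meromorphic germs at some point of $I$, and let $L_0$ be the algebraic closure of $\C(\beta)$ in $\mathcal M$. A \emph{formula} is a finite sequence of steps. Step $j$ introduces holomorphic germs $u_1,\dots,u_k$ that solve a system
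\begin{equation}\label{eq:step}
Q_m(u_1,\dots,u_k,e^{u_1},\dots,e^{u_k})=0\qquad(m=1,\dots,k).
\end{equation}
The $Q_m$ are polynomials over $L_{j-1}$, and the Jacobian determinant of the left sides with respect to $u$ must not vanish identically along the solution. Then $L_j$ is the algebraic closure in $\mathcal M$ of $L_{j-1}(u_1,\dots,u_k,e^{u_1},\dots,e^{u_k})$. This is a formula \emph{for $b$} if $b$ lies in the last field.

The \emph{width} of a formula is the largest $k$ that occurs, and the width of $b$ is the least width of a formula for it. We say that $b$ has \emph{closed form} if it has a formula in which every step is $u=h$ or $e^u=h$ with $h\in L_{j-1}$. These are the elementary functions, built from algebraic operations, exponentials and logarithms. Width one already includes the Lambert function. The number of steps is unrestricted, and the constants may depend on both pattern sets in any way. For example, they may include the critical temperatures.

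We compare the width with an invariant of a nontrivial branch. Let $\mu=\sum_CW_C\delta_{\bx_C}$ describe its reduction. A \emph{factor} is a probability measure $\mu'$ on a subspace $V'\subseteq\R^d$, not a point mass, such that $\mu=\mu'\otimes\mu''$ for some $\mu''$ on $V'^\perp$. In particular $\mu$ is a factor. The \emph{rank} of the branch is the least dimension over $\Q$, among all factors, of the rational span of the differences of their atoms. If there are $n$ cells and the differences $\bx_C-\bx_{C_1}$, $C\neq C_1$, are rationally independent, then the rank is $n-1$. Indeed, no four atoms then form a rectangle, so $\mu''$ is always a point mass.

\head{Classification}
\vspace{-\baselineskip}
\begin{theorem}\label{thm:main}
Let $(b,\eta)$ be a collapse of a nontrivial branch $\xi$ of a network $X$ onto a network $Y$. Assume at least one of the following:
\begin{enumerate}
\item[(i)] $b$ has closed form;
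\item[(ii)] the width of $b$ is less than the rank of $\xi$;
\item[(iii)] the collapse preserves $D_\alpha$ for some $\alpha\in(0,\infty]\setminus\{1\}$, and the patterns of the reduction of $\xi$ are not collinear.
\end{enumerate}
Then $b(\beta)=c\beta$ for a constant $c>0$, the cells of $\eta$ are equitable, and the reductions of $\xi$ and $\eta$ are similar with ratio $c$.

Conversely, if the reduction of $\xi$ is similar with ratio $c$ to an equitable quotient of $Y$, then $b=c\beta$ gives a collapse that preserves every $D_\alpha$.
\end{theorem}

The proof has two parts. First, the exponentiated scores of the cells are linearly independent, even when the coefficients are functions produced by a formula as in (i) or (ii). Second, $e^{-D}$ is a positive combination of these exponentials. Equality of the two order parameters then forces the individual scores to match, and the scores determine the Gram matrix. In case (iii), the second divergence takes over the role of the formula. Appendix~\ref{app} contains the details and the proofs of all results below.

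\section{Consequences for equidistant and free patterns}

\head{The equidistant model}
By the \emph{equidistant model} we mean $N\ge3$ equally weighted orthonormal patterns. Its \emph{single-pattern states} are the fixed points $\eta=(P,\frac{1-P}{N-1},\dots,\frac{1-P}{N-1})$. For $P\ne1/N$ such a state occurs at inverse temperature
\begin{equation}\label{eq:bP}
b=\frac{N-1}{NP-1}\log\frac{(N-1)P}{1-P}.
\end{equation}
The reduction has weights $1/N$ and $1-1/N$ and Gram matrix $\operatorname{diag}(1,\frac1{N-1})$.

Inserting this in \eqref{eq:sim} gives the exact range of validity of \eqref{eq:beff}. Let $X$ consist of $N$ equally weighted unit patterns. A nontrivial branch collapses onto the single-pattern states in closed form if and only if three conditions hold: its cells are some $\{i\}$ and the complement, the products $x_i\cdot x_j$ with $j\ne i$ have a common value $\cos\theta$, and all rows of the Gram matrix have the same sum. In that case $b=\beta(1-\cos\theta)$.

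\head{Free patterns}
Call $X$ \emph{asymmetric} if its only equitable partition is the one into singletons. This holds whenever the numbers $x_i\cdot\sum_kw_kx_k$ are distinct, since they are constant on the parts of any equitable partition.

\begin{theorem}\label{thm:free}
Let $X$ be an asymmetric network of $N\ge3$ equally weighted, non-collinear patterns, with $x_2-x_1,\dots,x_N-x_1$ rationally independent. Almost every set of $N\ge3$ unit vectors in any dimension $d\ge2$ has these properties. Let $Y$ be any network with no equitable quotient similar to $X$, such as the equidistant model.
\begin{enumerate}
\item[(a)] Every branch of $X$ collapses onto the equidistant model with $N$ patterns, with an effective inverse temperature of width $N-1$.
\item[(b)] No branch of $X$ collapses onto $Y$ with an effective inverse temperature of width less than $N-1$.
\item[(c)] Fix $\alpha\in(0,\infty]\setminus\{1\}$. There are only finitely many $\beta$ at which a fixed point of $X$ has the same pair $(D,D_\alpha)$ as some fixed point of $Y$ at some temperature.
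\end{enumerate}
Part (c) does not need rational independence.
\end{theorem}

The formula in (a) begins by solving \eqref{eq:fp} for its $N-1$ score differences. Part (b) says that no sequence of smaller systems, however long, can replace this step. Part (c) makes no regularity assumption on how temperatures or fixed points are paired.

\head{The collinear exception}
The exception in Theorem~\ref{thm:main}(iii) is real, and it includes every branch with two cells. Write $P_C=\sum_{i\in C}p_i$.

\begin{proposition}\label{prop:line}
Suppose that a nontrivial branch has reduction $\bx_C=x_0+\lambda_Cv$, with $\lambda_C\in\R$. If a collapse preserves $D_\alpha$ for some $\alpha\in(0,\infty]\setminus\{1\}$, then $Y$ has an equitable quotient with weights $W_C$ and patterns $\by_C=y_0+\lambda_Cv'$, $v'\neq0$, and
\begin{equation}\label{eq:line}
\eta=\sum_CP_C\by_C,\qquad b\;(v'\cdot\eta)=\beta\;(v\cdot\xi).
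\end{equation}
Conversely, for any such $Y$, \eqref{eq:line} defines a collapse preserving every $D_\alpha$ on any interval where $(v\cdot\xi)(v'\cdot\eta)>0$.
\end{proposition}

\head{Rescaled and approximate collapse}
In \cite{Kou} the order parameter is also divided by its limiting value. Such a normalisation creates no new closed-form changes of temperature.

\begin{corollary}\label{cor:scale}
In the definition of a collapse of a nontrivial branch, replace $D^X=D^Y$ by $D^X=\kappa D^Y$ for a constant $\kappa$. If $b$ has closed form, then $\kappa$ is rational and $b=c\beta$.
\end{corollary}

The obstruction in Theorem~\ref{thm:free}(c) is also stable. Let $X$ and $\alpha$ be as in that part, and fix compact intervals $J,J'\subset(0,\infty)$ of positive length. For $Y$ consisting of $N$ equally weighted patterns in the unit ball of $\R^N$, put
\[
\Delta(Y)=\sup_{\beta\in J}\ \min\big(|D^X-D^Y|+|D^X_\alpha-D^Y_\alpha|\big).
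\]
The minimum runs over the fixed points of $X$ at $\beta$ and the fixed points of $Y$ at all inverse temperatures in $J'$. Let $\delta(Y)$ be the distance from the Gram matrix of $Y$ to the set of matrices $cG+a\mathbf1\mathbf1^T$, where $c,a\in\R$ and $G$ is the Gram matrix of a reordering of $X$.

\begin{corollary}\label{cor:stable}
There are $c_0,\gamma>0$, depending only on $X,\alpha,J,J'$, such that $\Delta(Y)\ge c_0\,\delta(Y)^\gamma$ for all such $Y$.
\end{corollary}

\section{Conclusion}
An exact closed-form effective temperature can only merge equivalent patterns, rescale the Gram matrix and shift it by a constant. For typical free patterns, an effective temperature onto the equidistant model requires a system of $N-1$ equations, and it fails to match any second R\'enyi divergence. These results do not exclude rules of thumb that are accurate to a fixed tolerance, or laws that hold as $N\to\infty$. Our formulas do not include integrals, and the constants in Corollary~\ref{cor:stable} are not explicit. Bounding those constants would show how accurate a rule of thumb can be.

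\appendix
\section{Proving the Classification of Effective Inverse Temperatures}\label{app}

We work with germs at one point of $I$, namely the point at which the formula for $b$ is given when there is one. Identities between real-analytic germs extend to all of $I$. Transcendence degrees are over $\C$ unless indicated.

\head{Independence of exponentials}
A \emph{space} is a $\Q$-vector space $A$ of holomorphic germs that contains $\C$ and has $\dim_\Q(A/\C)<\infty$. Write $e^A=\{e^a:a\in A\}$. Ax's theorem \cite[Theorem 3]{Ax} states that
\begin{equation}\label{eq:ax}
\td\C(A,e^A)\ge\dim(A/\C)+1\qquad\text{for every space }A\ne\C .
\end{equation}
A pair $(L,B)$ of a field $L\subset\mathcal M$ and a space $B$ is \emph{tight} if $B\cup e^B\subset L$ and $\td L\le\dim(B/\C)+1$. For example, $(\C(\beta),\C)$ is tight.

\begin{lemma}\label{lem:ind}
Let $(L,B)$ be tight, and let $A\supset B$ be a space whose elements are algebraic over $L(e^A)$. Then exponentials of elements of $A$ that are distinct modulo $B$ are linearly independent over $L$.
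\end{lemma}

\begin{proof}
Let $a_1,\dots,a_r$ be a basis of $A$ modulo $B$; we may assume $r\ge1$. By \eqref{eq:ax},
\[
\td L(e^A)\ge\dim(B/\C)+r+1\ge\td L+r .
\]
Since $L(e^A)$ is algebraic over $L(e^{a_1},\dots,e^{a_r})$, these $r$ exponentials are algebraically independent over $L$. Given finitely many elements of $A$, choose the basis so that they have integer coordinates. If they are distinct modulo $B$, their exponentials are nonzero $L$-multiples of distinct Laurent monomials in the $e^{a_m}$.
\end{proof}

We use two consequences. First, a relation $\sum_k\ell_ke^{a_k}=0$ with $\ell_k\in L$ and $a_k\in A$ holds separately on each coset of $B$. Second, let $A'\subset A$ be a space with $A'\cap B=\C$. Then $\C(e^{A'})$ is the fraction field of a ring with a $\C$-basis that stays independent over $L$. Hence $\C(e^{A'})$ and $L$ are linearly disjoint over $\C$, and in particular they meet only in $\C$.

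For a formula, let $B_0=\C$, and let $B_j$ be spanned by $B_{j-1}$ and the germs introduced in step $j$.

\begin{lemma}\label{lem:tight}
Each pair $(L_j,B_j)$ is tight.
\end{lemma}

\begin{proof}
We have $B_j\cup e^{B_j}\subset L_j$ because $L_j$ is algebraically closed in $\mathcal M$. The case $j=0$ is clear. Let $F=L_{j-1}(u_1,\dots,u_k,e^{u_1},\dots,e^{u_k})$. The derivations of $F$ that vanish on $L_{j-1}$ form an $F$-vector space of dimension $\td_{L_{j-1}}F$. Send such a derivation $\partial$ to the vector with entries
\[
\omega_m=e^{-u_m}\partial(e^{u_m})-\partial u_m\qquad(m=1,\dots,k).
\]
If $\omega=0$, applying $\partial$ to \eqref{eq:step} shows that the Jacobian annihilates $(\partial u_m)_m$, so $\partial=0$. The map is therefore injective. Each integer relation $\sum n_mu_m\in B_{j-1}$ gives $\sum n_m\omega_m=0$. Hence $\td_{L_{j-1}}L_j\le\dim(B_j/B_{j-1})$, and the claim follows by induction.
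\end{proof}

\head{A single branch}
Let $V$ be the real span of the differences $\bx_C-\bx_{C'}$ over the cells of a branch, and fix a cell $C_1$. Put
\[
Z(u)=\sum_CW_Ce^{\bx_C\cdot u},\qquad f_i=\beta(x_i-\xi)\cdot\xi,\qquad M(\lambda)=\sum_iw_ie^{\lambda f_i}.
\]
Write $f_C$ for the common value of the $f_i$ on $C$. Equation \eqref{eq:fp} gives $\sum_ip_if_i=0$, and therefore
\begin{equation}\label{eq:obs}
e^{-D}=M(1),\quad p_i=w_ie^{f_i+D},\quad(\alpha-1)D_\alpha=\alpha D+\log M(\alpha),\quad D_\infty=D+\max_if_i .
\end{equation}
Also $\bx_C\cdot\xi=x_i\cdot\xi$ for $i\in C$, and $\xi=\sum_CP_C\bx_C=\nabla\log Z(\beta\xi)$. Let $\mathcal H$ be the real span of the coordinates of $\xi$ and of the function $\|\xi\|^2$.

\begin{lemma}\label{lem:branch}
For every branch the following hold.
\begin{enumerate}
\item[(a)] The functions $e^{\beta h}$, $h\in\mathcal H$, are linearly independent over $\C(\beta)$, and $\beta$ is transcendental over the field that they generate over $\C$.
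\item[(b)] The $P_C$ are linearly independent over $\C$, the cells are equitable, and $v\cdot\xi$ is nonconstant for every nonzero $v\in V$.
\item[(c)] Let $\Phi(u)$ be a linear combination of functions $e^{y\cdot u}$, with all $y$ in one translate of $V$. If $\Phi(\beta\xi)\equiv0$, then $\Phi=0$.
\item[(d)] A polynomial that vanishes on the branch vanishes on $\bx_{C_1}+V$.
\item[(e)] If the branch is nontrivial and $\alpha\in(0,\infty)\setminus\{1\}$, then $M(1)$ and $M(\alpha)$ are algebraically independent over $\C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take finitely many $h\in\mathcal H$, including all $x_i\cdot\xi$, and let $A$ be the space spanned by the functions $\beta h$. By \eqref{eq:fp}, $\mathcal H\subset\C(e^A)$. So Lemma~\ref{lem:ind} applies with the pair $(\C(\beta),\C)$, and linear disjointness makes $\beta$ transcendental over $\C(e^A)$. It follows that $\beta(h-h')$ is constant only if $h=h'$. This gives (a).

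(b) The $P_C$ are a common multiple of the functions $W_Ce^{\beta\bx_C\cdot\xi}$, which are independent by (a). If $v\cdot\xi$ equals a constant $t$, then $\sum_CP_C(v\cdot\bx_C-t)=0$, so $v\cdot\bx_C=t$ for all $C$. Taking $v=x_i-x_k$ with $i,k$ in one cell proves equitability. Taking $v\in V$ gives $v\perp V$, so $v=0$.

(c) By (b), distinct $y$ in a translate of $V$ give distinct functions $y\cdot\xi$. Now apply (a).

(d) If $Q$ has degree $n$ and vanishes on the branch, then (c) applies to $Z^nQ(\nabla Z/Z)$. So $Q$ vanishes on the image of $\nabla\log Z$. The derivative of this map is a covariance matrix with range $V$, so its image is open in $\bx_{C_1}+V$.

(e) Suppose that $\sum q_{mn}M(1)^mM(\alpha)^n=0$ nontrivially. Since $M(\lambda)=e^{-\lambda\beta\|\xi\|^2}Z(\lambda\beta\xi)$, the $(m,n)$ term is a combination of functions $e^{\beta(y\cdot\xi-\lambda\|\xi\|^2)}$ with $\lambda=m+\alpha n$ and $y\in\lambda\bx_{C_1}+V$. As $V\ne0$, part (d) shows that $\|\xi\|^2$ is not a linear function of $\xi$ along the branch. Terms with different $\lambda$ thus have different exponents. By (a) and (c), for each $\lambda$,
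\[
\sum_{m+\alpha n=\lambda}q_{mn}Z(u)^mZ(\alpha u)^n=0\qquad(u\in\R^d).
\]
Choose $\lambda$ with some $q_{mn}\neq0$ and divide by $Z(u)^\lambda$. Then $Z(\alpha u)/Z(u)^\alpha$ is a root of a fixed nonzero polynomial, so it is constant. But the Hessian of its logarithm at $0$ is $\alpha^2-\alpha$ times the covariance of $\mu$, which is nonzero.
\end{proof}

\head{A small formula cannot produce a score difference}
\vspace{-\baselineskip}
\begin{lemma}\label{lem:sep}
Consider a nontrivial branch and a formula that is of closed form or has width less than the rank of the branch. Let $(L,B)$ be the last pair of the formula. Then the functions $f_C$ are distinct modulo $B$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the rational span of the differences $\bx_C-\bx_{C'}$. For $v\in\Gamma$ put $z_v=\beta\,v\cdot\xi$, and let $\Gamma_j=\{v\in\Gamma:z_v\in B_j\}$. It suffices to prove that every $\Gamma_j$ is zero. Lemma~\ref{lem:branch}(a,b) gives $\Gamma_0=0$. Suppose that $j$ is the first index with $\Gamma_j\neq0$.

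The field $K=\C(e^{z_v}:v\in\Gamma)$ contains the $P_C$, and hence the coordinates of $\xi$. So for every $l$, Lemma~\ref{lem:ind} applies to $(L_l,B_l)$ and the space $B_l+\{z_v:v\in\Gamma\}$.

\emph{Closed form.} Since $\Gamma_{j-1}=0$, we have $K\cap L_{j-1}=\C$. Take $v\in\Gamma_j\setminus\{0\}$. If step $j$ is $u=h$, then $B_j\subset L_{j-1}$, so $v\cdot\xi=z_v/\beta$ lies in $K\cap L_{j-1}$. This contradicts Lemma~\ref{lem:branch}(b). If step $j$ is $e^u=h$, then $e^{B_j}\subset L_{j-1}$, so $e^{z_v}$ is constant. This contradicts $\Gamma_0=0$.

\emph{Small width.} The map $v\mapsto z_v$ embeds $\Gamma_j$ in $B_j/B_{j-1}$, so $\dim_\Q\Gamma_j$ is at most the width. Group the cells into classes $S$ according to the cosets of $\Gamma_j$ that contain the $\bx_C$, and put $Z_S(u)=\sum_{C\in S}W_Ce^{\bx_C\cdot u}$. For $v\in\Gamma_j$ we have $v\cdot\xi\in L_j$. The fixed point equation gives
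\[
\sum_CW_C\,(v\cdot\bx_C-v\cdot\xi)\,e^{\beta(\bx_C-\bx_{C_1})\cdot\xi}=0,
\]
a relation with coefficients in $L_j$. It therefore holds class by class, which means that $v\cdot\nabla\log Z_S(\beta\xi)=v\cdot\xi$ for every $S$. By Lemma~\ref{lem:branch}(c),
\[
Z_{S'}\,(v\cdot\nabla Z_S)-Z_S\,(v\cdot\nabla Z_{S'})=0\quad\text{on }\R^d
\]
for all classes $S,S'$. So $Z_S/Z_{S'}$ is constant on the real span $V'$ of $\Gamma_j$.

On $V'$, the function $Z_S/Z_S(0)$ is the Laplace transform of the normalised weights of class $S$, projected to $V'$. All classes thus project to the same probability measure $\mu'$ on $V'$. Each class projects to a single point of $V'^\perp$, so $\mu=\mu'\otimes\mu''$. The measure $\mu'$ is not a point mass, because $0\ne V'\subset V$. The differences of its atoms are differences within one class, so they lie in $\Gamma_j$. Hence the rank is at most $\dim_\Q\Gamma_j$, and so at most the width, a contradiction.
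\end{proof}

\head{Matching the scores}
For a collapse, let $q_j$ be the attention weights of $\eta$, and put $g_j=b\,(y_j-\eta)\cdot\eta$. The identities \eqref{eq:obs} hold for $Y$ with $q_j,w_j',g_j$ in place of $p_i,w_i,f_i$.

\begin{lemma}\label{lem:match}
Suppose that Lemma~\ref{lem:ind} applies to $(L,B)$ and a space $A$ containing all $f_i$ and $g_j$, and that the $f_C$ are distinct modulo $B$. Then the cells of $\eta$ can be labelled $\hat C$ so that $\hat C$ has weight $W_C$ and $g_j=f_C$ on $\hat C$. These cells are equitable. Their means $\by_C$ satisfy $\eta=\sum_CP_C\by_C$ and
\begin{equation}\label{eq:match}
\beta\,(\bx_C-\bx_{C'})\cdot\xi=b\,(\by_C-\by_{C'})\cdot\eta\qquad\text{for all }C,C'.
\end{equation}
\end{lemma}

\begin{proof}
Equality of the order parameters says that $\sum_CW_Ce^{f_C}=\sum_jw_j'e^{g_j}$. This holds separately on each coset of $B$. All terms are positive for real $\beta$, so the same cosets occur on both sides. The sets $\hat C=\{j:g_j-f_C\in B\}$ therefore partition the indices of $Y$, and
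\[
\rho_j=\frac{w_j'}{W_C}\,e^{g_j-f_C}\qquad(j\in\hat C)
\]
is a probability vector on $\hat C$ with entries in $L$. By \eqref{eq:obs}, $q_j=P_C\rho_j$.

Put $h_C=\sum_{j\in\hat C}\rho_j(g_j-f_C)$, an element of $L$. Then
\[
\sum_CP_Ch_C=\sum_jq_jg_j-\sum_CP_Cf_C=0 .
\]
The $P_C=e^DW_Ce^{f_C}$ are independent over $L$, so every $h_C$ vanishes. On the other hand, if $W_C'$ is the weight of $\hat C$, then
\[
h_C=\sum_{j\in\hat C}\rho_j\log\frac{\rho_j}{w_j'/W_C'}+\log\frac{W_C}{W_C'} .
\]
The sum is a Kullback--Leibler divergence, so it is nonnegative and $W_C\le W_C'$. Both families of weights sum to one. Hence $W_C=W_C'$, the divergence vanishes, and $\rho_j=w_j'/W_C$. This means that $g_j=f_C$.

It follows that the $\hat C$ are the cells of $\eta$, that $\eta=\sum_CP_C\by_C$, and that \eqref{eq:match} holds. If $j,k$ lie in one cell, then $\sum_CP_C\,(y_j-y_k)\cdot\by_C=0$. Independence of the $P_C$ gives equitability.
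\end{proof}

\head{Proof of Theorem~\ref{thm:main}, cases (i) and (ii)}
Let $(L,B)$ be the last pair of the formula for $b$, and let $A$ be spanned by $B$, the $f_i$ and the $g_j$. The coordinates of $\xi$ and $\eta$ lie in $\C(e^A)$, and $\beta,b\in L$. So $A\subset L(e^A)$. By Lemmas~\ref{lem:tight} and~\ref{lem:sep}, Lemma~\ref{lem:match} applies.

Let $G$ and $H$ be the Gram matrices of the two reductions. Expanding $\xi$ and $\eta$ in \eqref{eq:match} gives
\[
\sum_{C''}P_{C''}\big[(\beta G-bH)_{CC''}-(\beta G-bH)_{C'C''}\big]=0 .
\]
The brackets lie in $L$, so they vanish. Thus the symmetric matrix $\beta G-bH$ has equal rows, and so all its entries are equal. In particular,
\[
\beta\|\bx_C-\bx_{C'}\|^2=b\,\|\by_C-\by_{C'}\|^2 .
\]
The left side is nonzero for $C\ne C'$. Hence $b=c\beta$ with $c>0$, and $G-cH$ has equal entries. \qed

\head{Proof of Theorem~\ref{thm:main}, case (iii)}
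Until the last paragraph we do not use non-collinearity. Let $A_X$ be the space spanned by the $f_i$ and $\alpha f_i$, and $A_Y$ the space spanned by the $g_j$ and $\alpha g_j$. For $\alpha=\infty$, omit the multiples by $\alpha$. Put
\[
A=A_X+A_Y,\qquad K_X=\C(e^{A_X}),\qquad K_Y=\C(e^{A_Y}),\qquad F=K_XK_Y=\C(e^A).
\]
Then $A_X\subset\C+\beta K_X$ and $A_Y\subset\C+bK_Y$. We claim that $b$ is algebraic over $F(\beta)$.

If $\alpha=\infty$, then $\max_if_i=\max_jg_j$ by \eqref{eq:obs}, and this maximum is positive wherever $p\ne w$. So $f_i=g_j\not\equiv0$ for some $i,j$ on a subinterval, and hence on $I$. This gives $b\in F(\beta)$.

Let $\alpha$ be finite, and suppose that $b$ is transcendental over $F(\beta)$. Then $A_X\cap A_Y=\C$, so $r=\dim(A/\C)$ is the sum of $\dim(A_X/\C)$ and $\dim(A_Y/\C)$. By \eqref{eq:obs}, $M(1)$ and $M(\alpha)$ are the same for both networks, so they lie in $K_X\cap K_Y$. They are algebraically independent by Lemma~\ref{lem:branch}(e). Therefore
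\[
\td F\le\td K_X+\td K_Y-2\le r-2 .
\]
But then $\td\C(A,e^A)\le\td F(\beta,b)\le r$. Since $r\ge1$ by Lemma~\ref{lem:branch}(a), this contradicts \eqref{eq:ax} and proves the claim.

Lemma~\ref{lem:ind} now applies to $A$ with the pair $(\C(\beta),\C)$. The $f_C$ are distinct modulo $\C$ by Lemma~\ref{lem:branch}(a), so Lemma~\ref{lem:match} gives \eqref{eq:match}. Let $V_Y$ be the span of the differences of the $\by_C$. For real $a_C$ with sum zero, put $v=\sum a_C\bx_C$ and $v'=\sum a_C\by_C$. Then $\beta\,v\cdot\xi=b\,v'\cdot\eta$. If $v'=0$, then $v=0$ by Lemma~\ref{lem:branch}(b). If $v=0$, then independence of the $P_C$ gives $v'\cdot\by_C=0$ for all $C$, so $v'=0$. Hence there is a linear isomorphism $T:V\to V_Y$ with
\begin{equation}\label{eq:T}
T(\bx_C-\bx_{C'})=\by_C-\by_{C'},\qquad\beta\,v\cdot\xi=b\,(Tv)\cdot\eta\quad(v\in V).
\end{equation}

Now assume that $\dim V\ge2$. Let $\xi^\circ$ and $\eta^\circ$ be the orthogonal projections of $\xi$ and $\eta$ to $V$ and $V_Y$. Since $\eta-\by_{C_1}=T(\xi-\bx_{C_1})$, we have $\eta^\circ=T\xi^\circ+t$ for a constant $t\in V_Y$. So \eqref{eq:T} reads
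\[
\beta\xi^\circ=b\,(T^*T\xi^\circ+T^*t).
\]
The polynomial map $x\mapsto x\wedge(T^*Tx+T^*t)$ thus vanishes at $x=\xi^\circ(\beta)$. By Lemma~\ref{lem:branch}(d) it vanishes on all of $V$. Its linear part gives $T^*t=0$, because $\dim V\ge2$. Its quadratic part shows that every nonzero vector is an eigenvector of $T^*T$, so $T^*T=c^{-1}\mathrm{Id}$ with $c>0$. As $\xi^\circ\not\equiv0$, we obtain $b=c\beta$, and case (i) completes the proof. \qed

\head{Proof of the converse and of Proposition~\ref{prop:line}}
Suppose that $Y$ has an equitable quotient with weights $W_C$ and patterns $\by_C$. Put $\eta=\sum_CP_C\by_C$, and suppose that \eqref{eq:match} holds for some $b>0$. Equitability gives $y_j\cdot\eta=\by_C\cdot\eta$ for $j$ in part $C$. The attention weights of $\eta$ at $b$ are then $q_j=P_Cw_j'/W_C$. So $\eta$ is a fixed point, and $D$ and all $D_\alpha$ agree with those of $\xi$.

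Both \eqref{eq:sim} with $b=c\beta$ and \eqref{eq:line} imply \eqref{eq:match}. This proves the converses in Theorem~\ref{thm:main} and Proposition~\ref{prop:line}. The direct part of the proposition follows from Lemma~\ref{lem:match} and \eqref{eq:T}, with $v'=Tv$. \qed

\head{Proof of Theorem~\ref{thm:free}}
For unit vectors, $(x_i-x_k)\cdot\sum_lx_l=(x_i-x_k)\cdot\sum_{l\ne i,k}x_l$. For $N\ge3$, $d\ge2$ and $i\neq k$, this is a nonzero analytic function on a connected product of spheres. So asymmetry holds almost surely. Each of the countably many rational relations has probability zero, and three distinct points on a sphere are never collinear. This proves the statement about almost every pattern set.

By asymmetry and Lemma~\ref{lem:branch}(b), every branch has $X$ itself as its reduction, and so has rank $N-1$. If a quotient of the equidistant model were similar to $X$, the Gram matrix of $X$ would be $c\,\mathrm{Id}+a\mathbf1\mathbf1^T$, contradicting asymmetry. Part (b) is now Theorem~\ref{thm:main}(ii).

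For (a), asymmetry excludes $p=w$, so $0<D<\log N$ along the branch. The equation
\begin{equation}\label{eq:DP}
P\log(NP)+(1-P)\log\frac{N(1-P)}{N-1}=D(\beta)
\end{equation}
has a unique solution $P(\beta)\in(1/N,1)$. It is analytic, because the left side has positive derivative in $P$. Then \eqref{eq:bP} defines a collapse.

We give a formula for this $b$ in three steps. First, the functions $u_i=\beta(x_i-x_1)\cdot\xi$ solve
\[
u_i=\beta\,(x_i-x_1)\cdot\frac{x_1+\sum_{k\ge2}e^{u_k}x_k}{1+\sum_{k\ge2}e^{u_k}}\qquad(i=2,\dots,N).
\]
The Jacobian determinant is a polynomial in $\beta$ with constant term $1$ and coefficients in $\C(e^{u_2},\dots,e^{u_N})$. It is nonzero by Lemma~\ref{lem:branch}(a), and clearing denominators preserves this. Second, one logarithm yields $D$. Third, $s=\log P$ and $t=\log(1-P)$ solve $e^s+e^t=1$ and \eqref{eq:DP}. The Jacobian of this pair is $\pm P(1-P)\log\frac{(N-1)P}{1-P}\ne0$. By \eqref{eq:bP}, $b$ lies in the resulting field. Its width is at most $\max(N-1,2)=N-1$, and by (b) it is exactly $N-1$.

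For (c), the set of tuples $(\beta,b,\xi,\eta)$ that satisfy the fixed point equations and the two equalities is definable in the real exponential field. In this structure every infinite definable subset of $\R$ contains an interval, definable choice holds, and definable functions of one variable are analytic outside a finite set \cite{Wil,DM}. Infinitely many values of $\beta$ would therefore give a collapse preserving $D_\alpha$ on an interval. This contradicts Theorem~\ref{thm:main}(iii). \qed

\head{Proof of Corollary~\ref{cor:scale}}
Take $L,B,A$ as in case (i), and put $F=L(e^A)$. This field contains $A$, $e^{-D^X}$ and $e^{-D^Y}$, and $\td F\le\dim(A/\C)+1$. Let $A'=A+\Q D^X+\Q D^Y$. Since $D^X=\kappa D^Y$ with $\kappa>0$, the bound \eqref{eq:ax} gives
\[
\dim(A'/A)\le\td_FF(D^X)\le1 .
\]
Suppose that $\kappa$ is irrational. Some nontrivial rational combination of $D^X$ and $D^Y$ lies in $A$, and it is a nonzero real multiple of $D^X$. So $D^X\in F$, and the same inequality gives $D^X\in A$. Then $\sum_CW_Ce^{f_C}=e^{-D^X}$ contradicts Lemmas~\ref{lem:ind} and~\ref{lem:sep}, since the left side involves at least two cosets of $B$.

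Hence $mD^X=nD^Y$ for positive integers $m,n$. The Cartesian power $X^m$, with product weights, has the branch $(\xi,\dots,\xi)$ with order parameter $mD^X$. It collapses onto $Y^n$ with the same $b$, and Theorem~\ref{thm:main}(i) applies. \qed

\head{Proof of Corollary~\ref{cor:stable}}
Fixed points lie in the convex hull of the patterns, so all variables range over compact sets. The fixed point equations are closed conditions, so $\Delta$ is lower semicontinuous. If $\Delta(Y)=0$, then Theorem~\ref{thm:free}(c) gives a quotient of $Y$ similar to $X$. As $Y$ has only $N$ patterns, $\delta(Y)=0$.

Consequently $\psi(\varepsilon)=\min\{\Delta(Y):\delta(Y)\ge\varepsilon\}$ is positive and nondecreasing for $0<\varepsilon\le\max\delta$. It is definable from analytic functions restricted to compact sets. Such functions are polynomially bounded \cite{vdD}, so $\psi(\varepsilon)\ge c_0\varepsilon^\gamma$ for some $c_0,\gamma>0$. \qed

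\end{document}
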